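\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\n}{\mathbf{n}}

\begin{document}

\title{Turning Points and the Number of Linear Regions of Piecewise Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of linear regions is a common measure of the expressiveness of piecewise linear neural networks (PLNNs). For an activation with $p$ breakpoints, the known upper bound multiplies the maximal counts of the individual layers. We show that this product can have the wrong order of magnitude. The correct order depends on how many breakpoints reverse the direction of the activation. We give (i) upper and lower bounds that agree up to an absolute constant per layer and input dimension, for arbitrary widths and depth; (ii) the exact exponent of $p$ for monotone activations and every architecture; and (iii) for monotone activations and equal widths, an explicit polynomial $S$ such that the maximal number of regions lies between $S(p-3)$ and $S(p)$. For $L\geq3$ layers of even width $n$ and at least $n$ inputs, this maximum is asymptotic to $\binom{n}{n/2}^Lp^{nL/2}$, whereas the product bound is $(p+1)^{nL}$.
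\end{abstract}

\begin{IEEEkeywords}
Deep neural network, linear region, monotone activation, shattering, learning theory.
\end{IEEEkeywords}

\section{Introduction}
Deep neural networks combine two resources, a layered architecture and a non-linear activation. A basic task for theory is to measure what each of them contributes. When the activation is piecewise linear (PWL), the network is affine on each of finitely many regions, and the largest possible number of regions provides such a measure.

This number was first studied for rectifier networks. Mont\'ufar et al.\ \cite{MPCB} folded the input space to obtain exponentially many regions in the depth. Raghu et al.\ \cite{Raghu} and Mont\'ufar \cite{Mon} obtained upper bounds by multiplying counts over the layers. Serra et al.\ \cite{STR} improved them by observing that inactive neurons lower the dimension available to later layers. Hinz and van de Geer \cite{HG} and Hinz \cite{Hinz} developed this observation further. These improvements depend on the flat piece of the rectifier.

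Hu and Zhang \cite[Theorem 2]{HZ} treated activations with $p$ breakpoints. For $n_0$ inputs and hidden widths $n_1,\ldots,n_L$, their upper bound can be written as
\begin{align}\label{product}
\prod_{l=1}^L\sum_{a=0}^{d_l}\binom{n_l}{a}p^a,\qquad d_l=\min\{n_0,\ldots,n_l\}.
\end{align}
The journal version \cite{HZ2} added a lower bound. Goujon et al.\ \cite{GEU} extended the product bound to multivariate activations and gave lower bounds using freely chosen splines. Recently, Su and Liu \cite{SL} proved that the analogous product has the correct degree in the number of pieces for PWL Kolmogorov--Arnold networks. To our knowledge, \eqref{product} is the best published upper bound for PLNNs with $p$ breakpoints, even if the activation is monotone.

This paper replaces \eqref{product} by a quantity of the correct order for every architecture. The contributions are as follows.
\begin{itemize}
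\item We separate the breakpoints into turning points and ordinary breakpoints, and prove nearly matching upper and lower bounds in terms of their numbers (Theorem \ref{general}).
\item For monotone activations we determine the exact exponent of $p$ (Theorem \ref{monotone}). It is smaller than the degree of \eqref{product} precisely when $n_l<d_l+d_{l+1}$ for some $l<L$. This includes every architecture with $L\geq2$ and $n_1\leq n_0$.
\item For monotone activations and equal widths we also determine the leading coefficient (Theorem \ref{equal}). In this setting the bound of Serra et al.\ extends to all monotone activations, including those with no flat piece.
\end{itemize}
The upper bounds hold for every activation of the stated class, while the lower bounds use a specially designed one. We do not improve the known bounds for the rectifier itself.

\section{Preliminaries}
A continuous activation $\sigma:\R\to\R$ has \emph{type} $(t,u)$ if there are $p=t+u$ breakpoints, $t$ called \emph{turning} and $u$ called \emph{ordinary}, with two properties. First, $\sigma$ is affine on the $p+1$ open intervals cut out by all breakpoints, called \emph{pieces}. Second, $\sigma$ is weakly monotone on the $t+1$ open intervals cut out by the turning points, called \emph{branches}. Superfluous breakpoints are allowed. Every continuous activation with $p$ breakpoints has type $(p,0)$. A monotone one, such as the leaky rectifier or hard tanh, also has type $(0,p)$.

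A PLNN with input $x\in\R^{n_0}$ computes $F(x)=z^{L+1}$, where
\begin{align}
z^1=W^1x+b^1,\qquad z^{l+1}=W^{l+1}\sigma(z^l)+b^{l+1},\qquad z^l\in\R^{n_l}.
\end{align}
A \emph{linear region} is a maximal connected open set on which $F$ is affine. For fixed $n_0,\ldots,n_L\geq1$ and scalar output, let $\M(t,u)$ be the maximal number of linear regions over all weights, biases and activations of type $(t,u)$. Throughout, $d=\min\{n_0,n_1\}$ and $0^0=1$.

A \emph{pattern} $s$ assigns a piece to every hidden neuron. Its \emph{cell} $P_s$ consists of the inputs whose pre-activations all lie in the assigned pieces. Cells are open and convex, and every $z^l$ is affine on each cell.

\begin{lemma}\label{cells}
$\M(t,u)$ equals the maximal number of nonempty cells. The latter maximum is attained by an activation without zero slopes.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{A}.
\end{IEEEproof}

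\section{Deep PLNNs}
\subsection{Problem Definitions}
For integers $0\leq j\leq a\leq n$, put
\begin{align}
\omega_n(a,j)=\binom na\binom aj\,t^{a-j}u^j.
\end{align}
This counts the ways to select $a$ of $n$ neurons and one breakpoint for each, so that exactly $j$ of the breakpoints are ordinary. Define
\begin{align}
T(t,u)=\max\prod_{l=1}^L\omega_{n_l}(a_l,j_l),
\end{align}
where the maximum is over the integers satisfying
\begin{align}\label{index}
0\leq j_l\leq a_l\leq\min\{n_0,\ n_1-j_1,\ldots,n_{l-1}-j_{l-1},\ n_l\},\qquad l=1,\ldots,L.
\end{align}
In particular $a_l\leq d$. In \eqref{index}, each ordinary breakpoint uses up one of the dimensions that its layer can pass on. A turning point uses up none.

\subsection{Number of Linear Regions}
To obtain a recursion, we consider networks with $k\geq0$ inputs, hidden widths $\n=(n_1,\ldots,n_L)$ and $c\geq0$ outputs. A pattern is \emph{regular} if its cell contains a zero of $F$ and the linear part of $F$ on that cell has rank $c$. Let $Z(k;\n;c)$ be the maximal number of regular patterns, for activations of type $(t,u)$ without zero slopes.

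Lemma \ref{cells} gives $\M(t,u)=Z(n_0;\n;0)$. Clearly $Z=0$ unless $c\leq\min\{k,n_1,\ldots,n_L\}$. If $\n$ is empty, the network is affine and $Z=1$ for $c\leq k$.

\begin{lemma}\label{split}
For any layer $m$, let $\n^-=(n_1,\ldots,n_{m-1})$ and $\n^+=(n_{m+1},\ldots,n_L)$. Then
\begin{align}\label{recursion}
Z(k;\n;c)\leq\sum_{0\leq j\leq a\leq n_m}\omega_{n_m}(a,j)\,Z(k;\n^-;a)\,Z(n_m-j;\n^+;c).
\end{align}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{B}.
\end{IEEEproof}

\begin{remark}
Within a branch, an ordinary breakpoint defines a hyperplane both before and after the activation. It is therefore constrained by the later layers as well as the earlier ones. Splitting repeatedly at the last layer already gives
\begin{align}
\M(t,u)\leq\sum_{\substack{0\leq j_l\leq a_l\leq d_l\ (l\leq L)\\ j_l+a_{l+1}\leq n_l\ (l<L)}}\ \prod_{l=1}^L\omega_{n_l}(a_l,j_l).
\end{align}
Since $\sum_j\omega_n(a,j)=\binom nap^a$, discarding the second row of constraints recovers \eqref{product}.
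\end{remark}

\subsection{Bounds for Deep PLNNs}
The main result follows from a suitable choice of the layer $m$ at each step of the recursion, together with a matching construction.

\begin{theorem}\label{general}
For every architecture and all $t,u\geq0$,
\begin{align}\label{upper}
\M(t,u)\leq\left[3(d+1)^2\right]^L\,T(t,u).
\end{align}
If $t\geq2$ and $u\geq5$, then
\begin{align}\label{lower}
\M(t,u)\geq4^{-dL}\,T(t-2,u-5).
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendices \ref{C} and \ref{D}.
\end{IEEEproof}

\begin{remark}
For $t\geq3$ and $u\geq6$ we have $T(t,u)\leq6^{dL}T(t-2,u-5)$. Hence $\log\M(t,u)=\log T(t,u)+O(dL)$, with an absolute constant that does not depend on the widths or on $t,u$.

For example, let $n_0=\cdots=n_L=n$ be even, and put $\nu=\max\{t,\sqrt u\}$. The choices $(a_l,j_l)=(n,0)$ and $(n/2,n/2)$, and the inequality $\sum_l(a_l+j_l)\leq n(L+1)$, give $\nu^{nL}\leq T\leq3^{nL}\nu^{n(L+1)}$. In a deep network of this shape, a neuron thus contributes a factor of order $\max\{t,\sqrt u\}$, where \eqref{product} allows $t+u+1$.
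\end{remark}

\subsection{Bounds for Monotone Networks}
If $t=0$, only $a_l=j_l$ contributes, and \eqref{index} reduces to
\begin{align}
J=\left\{j\in\mathbb{Z}^L:\ 0\leq j_l\leq\min\{n_0,n_l\},\quad j_l+j_{l'}\leq n_l\ \text{ for }l<l'\right\}.
\end{align}
This is the index set that Serra et al.\ \cite[Theorem 1]{STR} found for rectifier networks. We have $T(0,p)=\max_{j\in J}\prod_l\binom{n_l}{j_l}p^{j_l}$.

\begin{theorem}\label{monotone}
For every architecture,
\begin{align}
T(0,p-3)\leq\M(0,p)\leq\left[3(d+1)\right]^L\,T(0,p),
\end{align}
where the lower bound assumes $p\geq3$. In particular, for a fixed architecture and $p\to\infty$,
\begin{align}
\M(0,p)=\Theta(p^E),\qquad E=\max_{j\in J}\,(j_1+\cdots+j_L).
\end{align}
\end{theorem}
\begin{IEEEproof}
See Appendices \ref{C} and \ref{D}.
\end{IEEEproof}

\begin{remark}
For $p\geq d+3$, the two bounds differ by a factor $O(d)$ per layer. Every $j\in J$ has $j_l\leq d_l$, and $(d_1,\ldots,d_L)\in J$ exactly when $d_l+d_{l+1}\leq n_l$ for all $l<L$. In all other cases the degree of \eqref{product} is too large. For $n_0=784$ and widths $(256,128,64,32)$, that degree is $480$, while $E=320$.
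\end{remark}

For equal widths, the factor in front of the upper bound can be avoided, and all members of $J$ can be realized in a single network.

\begin{theorem}\label{equal}
Let $n_1=\cdots=n_L=n$, let $n_0$ be arbitrary, and put $S(p)=\sum_{j\in J}\prod_{l}\binom n{j_l}p^{j_l}$. Then
\begin{align}
S(p-3)\leq\M(0,p)\leq S(p),
\end{align}
where the lower bound assumes $p\geq3$. In particular, $\M(0,p)=(1+O(1/p))S(p)$ for a fixed architecture.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{E}.
\end{IEEEproof}

\begin{remark}
Let $L\geq3$, $n_0\geq n/2$ and $h=\lfloor n/2\rfloor$. Every entry of $j\in J$ other than a largest one is at most $n-\max_lj_l$. Reading off the leading term of $S$ gives
\begin{align}
\M(0,p)\sim\binom nh^Lp^{hL}\quad(n\text{ even}),\qquad
\M(0,p)\sim L\binom nh^Lp^{hL+1}\quad(n\text{ odd}).
\end{align}
The upper bound is also useful for small $p$. The number $S(1)$ is the bound of Serra et al., which therefore holds for leaky rectifiers. For hard tanh with $n_0=n=2$, we obtain $S(2)=5^L+4L$, against $9^L$ from \eqref{product}.
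\end{remark}

\section{Discussion and Conclusions}
We determined the order of the maximal number of linear regions of PLNNs in terms of the architecture and the type of the activation. In layers of width at least $2d$, the two kinds of breakpoints are equally effective. In narrower layers, ordinary breakpoints compete with the later layers for dimensions. For monotone activations this can halve the exponent of $p$.

Three questions remain open. The first is whether Theorem \ref{equal} extends to unequal widths. The second is whether the shift from $p$ to $p-3$ can be reduced, since our lower bounds are trivial for $p\leq3$. The third is to find the maximal count for one prescribed activation.

\appendices
\section{Proof of Lemma \ref{cells}}\label{A}
\begin{IEEEproof}
Take a network with $K$ linear regions, and temporarily add to each piece its right endpoint. The resulting cells are finitely many convex sets that cover the input space, and $F$ is affine on each. Every linear region meets, and by maximality contains, the interior of one of them. Distinct regions are disjoint, so we obtain $K$ points with distinct patterns.

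Lower the biases of layer $L$ slightly, then those of layer $L-1$ by a much smaller amount, and so on. The $K$ points keep their patterns, and all their pre-activations now lie in open pieces. This persists under small changes of the slopes of $\sigma$ that preserve continuity. We can therefore remove zero slopes without changing the type.

Conversely, take a network with $K$ nonempty cells, and perturb the slopes to be distinct and nonzero. Consider two patterns, and let $l$ be the last layer in which they differ, say at neuron $i$. The constant terms of their affine functions are polynomials in the weights and biases. The derivatives of these terms with respect to $b_i^l$ are the same nonzero polynomial multiplied by two different slopes. After a small generic perturbation of the parameters, the $K$ cells thus carry distinct affine functions and lie in distinct regions.
\end{IEEEproof}

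\section{Proof of Lemma \ref{split}}\label{B}
A family $\mathcal F$ of subsets of a finite set \emph{shatters} $H$ if every subset of $H$ equals $H\cap X$ for some $X\in\mathcal F$. Pajor's lemma \cite{Pajor} states that $\mathcal F$ shatters at least $|\mathcal F|$ sets. We combine it with an elementary fact, of the kind used by Lawrence \cite{Law} to study the orthants met by a convex set.

\emph{Orthant fact.} Let $A$ and $B$ be affine maps into $\R^c$ and $\R^j$, where $A$ has rank $c$. Let $K\subseteq A^{-1}(0)$ be convex and nonempty. If $B(K)$ meets every open orthant, then $B$ has a zero in $K$ and $(A,B)$ has rank $c+j$.

Indeed, every nonzero linear functional is negative on some open orthant. By separation, $0$ is an interior point of $B(K)$, so $B$ maps $A^{-1}(0)$ onto $\R^j$.

\begin{IEEEproof}
Fix a network. A \emph{threshold} is a pair $(i,e)$ consisting of a neuron of layer $m$ and a breakpoint. For a set $H$ of thresholds, the map
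\[
G_H(x)=\left(z_i^m(x)-e\right)_{(i,e)\in H}
\]
is a network with hidden widths $\n^-$. If the neurons in $H$ are distinct, let $F_H$ be the network formed by the layers after $m$, with input restricted to
\[
\{y\in\R^{n_m}:\ y_i=\sigma(e)\text{ for all }(i,e)\in H\}.
\]
It has $n_m-|H|$ inputs. Write each regular pattern of $F$ as $(s^-,s,s^+)$, where $s$ belongs to layer $m$. Let $\lambda$ be the tuple of branches containing the pieces of $s$.

\emph{Ordinary breakpoints.} Fix $(s^-,\lambda,s^+)$. Encode each $s$ that occurs with this triple by the set of ordinary thresholds it exceeds. This encoding is injective. Suppose that the resulting family shatters $H$. The neurons in $H$ are distinct, because a piece above a breakpoint is above all smaller ones. Also $e\in\lambda_i$ for $(i,e)\in H$, because both sides of $e$ occur. The orthant fact with $c=0$ gives:
\begin{itemize}
\item[(a)] $G_H$ has rank $|H|$ on $P_{s^-}$, and has a zero $x\in P_{s^-}$ with $z_i^m(x)\in\lambda_i$ for all $i$.
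\end{itemize}
Let $A$ be the affine map computed by the later layers under $s^+$. It has rank $c$, since $F$ has rank $c$ on a regular cell. Let $K$ be the convex set of vectors $y\in\R^{n_m}$ that produce the pattern $s^+$ and the output $0$. Since $\sigma$ is strictly monotone on each $\lambda_i$, the image of $K$ under $y\mapsto(y_i-\sigma(e))_{(i,e)\in H}$ meets every open orthant. The orthant fact gives:
\begin{itemize}
\item[(b)] $s^+$ is regular for $F_H$.
\end{itemize}
By Pajor's lemma, the number of regular patterns of $F$ is at most the number of quadruples $(H,s^-,\lambda,s^+)$ satisfying (a) and (b).

\emph{Turning points.} Fix $(H,s^-)$. Encode each $\lambda$ satisfying (a) by the set of turning thresholds it exceeds. If this family shatters $H'$, apply the orthant fact to $A=G_H$, $B=G_{H'}$ and $K=P_{s^-}\cap G_H^{-1}(0)$. It shows that $s^-$ is regular for $G_{H\cup H'}$. The rank condition forces the neurons in $H\cup H'$ to be distinct.

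By Pajor's lemma again, it suffices to count the quadruples $(H,H',s^-,s^+)$ in which $s^-$ is regular for $G_{H\cup H'}$ and $s^+$ is regular for $F_H$. There are $\omega_{n_m}(a,j)$ possible pairs $(H,H')$ with $|H|=j$ and $|H\cup H'|=a$. This proves \eqref{recursion}.
\end{IEEEproof}

\section{Proof of the Upper Bounds in Theorems \ref{general} and \ref{monotone}}\label{C}
Fix $\theta=d/(d+1)$ and put $v_n(a,j)=\log\left(\omega_n(a,j)\theta^{-a}\right)$, with $\log0=-\infty$. For $c\leq\min\{k,n_1,\ldots,n_L\}$, let $\Phi(k;\n;c)$ be the maximum of $\sum_lv_{n_l}(a_l,j_l)$ subject to \eqref{index} with $k$ in place of $n_0$, and to $j_l\leq n_l-c$ for all $l$. For empty $\n$, let $\Phi=0$.

\begin{lemma}\label{select}
If $L\geq1$, there is a layer $m$ such that every nonzero term of \eqref{recursion} satisfies
\begin{align}\label{noloss}
v_{n_m}(a,j)+\Phi(k;\n^-;a)+\Phi(n_m-j;\n^+;c)\leq\Phi(k;\n;c).
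\end{align}
\end{lemma}
\begin{IEEEproof}
We express $\Phi$ as the value of a linear program and find $m$ from its multipliers. The rounding and interpolation in the first two steps are standard tools of discrete convex analysis \cite{Murota}.

\emph{Step 1: one layer.} We have
\[
v_n(a,j)=\log\frac{t^{a-j}}{(a-j)!}+\log\frac{u^j}{j!}+\log\frac{n!\,\theta^{-a}}{(n-a)!}.
\]
The three terms are concave sequences in $a-j$, $j$ and $a$, respectively. Extend each by linear interpolation on the range where it is finite. For real $x\geq0$ and $y\leq n$, define
\[
\psi(x,y)=\max\left\{v_n(a,j):\ a,j\in\R,\ 0\leq j\leq a\leq\min\{x,n\},\ j\leq n-y\right\}.
\]
This function is bounded, polyhedral and concave. It is nondecreasing in $x$ and nonincreasing in $y$.

Replace each of $a,j,x,n-y$ by $\lfloor\,\cdot+\rho\rfloor$, using a single uniform $\rho\in[0,1)$. The constraints are preserved. Each of $a,j,a-j$ moves to a neighboring integer and keeps its mean, so the mean of $v_n$ is unchanged. Hence, for integer $(x,y)$, the maximum is attained at integer $(a,j)$. In general, $\psi(x,y)$ is at most the mean of $\psi$ at the rounded point, and concavity forces equality. Therefore $\psi$ is affine on each triangle cut out by the lines $x\in\mathbb Z$, $y\in\mathbb Z$ and $x+y\in\mathbb Z$.

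The set $D=\{x\geq0,\ y\leq n,\ y\leq x\}$ is a union of whole unit squares and the triangles
\[
\Delta_r=\{r\leq y\leq x\leq r+1\},\qquad r=0,\ldots,n-1.
\]
Let $\phi$ equal $\psi$ on the whole squares, and let it interpolate the three vertex values of $\psi$ affinely on each $\Delta_r$. Then $\phi$ is continuous and $\phi\leq\psi$. It is also concave on $D$. Indeed, it is locally affine where $\phi<\psi$. Where $\phi=\psi$, it touches a concave function from below, so its slope along a segment cannot increase there.

\emph{Step 2: the linear program.} Write $\psi_l,\phi_l,D_l$ for these objects when $n=n_l$. A \emph{chain} is a sequence $\kappa_0,\ldots,\kappa_L$ with $\kappa_0=k$, $\kappa_L=c$ and $(\kappa_{l-1},\kappa_l)\in D_l$. Then
\begin{align}\label{chain}
\Phi(k;\n;c)=\max_\kappa\sum_{l=1}^L\phi_l(\kappa_{l-1},\kappa_l),
\end{align}
where the maximum is over integer chains. In one direction, maximizers $(a_l,j_l)$ for a chain satisfy $a_l\leq k$, $j_l\leq n_l-c$, and $a_{l'}\leq\kappa_l\leq n_l-j_l$ for $l<l'$. In the other direction, take $\kappa_l=\max\{c,a_{l+1},\ldots,a_L\}$ for $l\geq1$.

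Real chains give the same maximum. Each $\phi_l$ is affine on triangles that are halves of unit squares. Barycentric coordinates therefore express $(\kappa_{l-1},\kappa_l)$ as the mean of a random integer point of $D_l$, with the mean of $\phi_l$ preserved. Each marginal is supported on two consecutive integers and is thus determined by its mean. Consecutive distributions have matching marginals, so they can be joined into a Markov chain. This is a random integer chain with the same mean value.

Fix an optimal integer chain $\kappa$. By linear programming duality, there are multipliers $\mu_0,\ldots,\mu_L$ such that, for every $l$, the point $(\kappa_{l-1},\kappa_l)$ maximizes
\begin{align}\label{objective}
\phi_l(x,y)-\mu_{l-1}x+\mu_ly
\end{align}
on $D_l$. They are nonnegative, because $\phi_l$ is bounded and $D_l$ allows $x\to\infty$ and $y\to-\infty$. The set of such multiplier vectors is closed, so we may choose one with minimal sum. Let $C_l$ be the maximum of \eqref{objective} and $\Omega_l$ its convex set of maximizers. By telescoping,
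\begin{align}\label{dual}
\Phi(k;\n;c)=\mu_0k-\mu_Lc+\sum_lC_l.
\end{align}

\emph{Step 3: choice of $m$.} We claim that for some $m$ the constraint $y\leq x$ can be dropped, in the sense that
\begin{align}\label{free}
\psi_m(x,y)-\mu_{m-1}x+\mu_my\leq C_m\qquad\text{for all integers }x\geq0,\ y\leq n_m.
\end{align}
Suppose not. For $x<y$ we have $\psi_m(x,y)\leq\psi_m(y,y)$ and $\psi_m(x,y)\leq\psi_m(x,x)$. Thus \eqref{free} would hold if $\mu_{m-1}=0$ or $\mu_m=0$, and all multipliers must be positive.

Near a point of $\Omega_l$ outside $\bigcup_r\Delta_r$, the constraint $y\leq x$ is inactive and $\phi_l=\psi_l$. Such a point would be a local, hence global, maximizer of the concave function in \eqref{free} for $m=l$. Therefore $\Omega_l\subseteq\bigcup_r\Delta_r$. By convexity, $\Omega_l$ lies either on the diagonal $x=y$ or in a single triangle $\Delta_r$.

Call $l$ \emph{exceptional} if $\Omega_l$ does not lie on the diagonal. In that case $(\kappa_{l-1},\kappa_l)$ is one of $(r,r)$, $(r+1,r)$, $(r+1,r+1)$, so it maximizes $x$ or minimizes $y$ on $\Omega_l$. Let $l_2$ be the first exceptional layer at which it maximizes $x$, or $L+1$ if there is none. Let $l_1$ be the last exceptional layer before $l_2$, or $0$ if there is none.

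Decrease $\mu_{l_1},\ldots,\mu_{l_2-1}$ by $\epsilon$. Then \eqref{objective} changes by $-\epsilon y$ at layer $l_1$, by $\epsilon x$ at layer $l_2$, and by $\epsilon(x-y)$ at the layers between them. In every case, $(\kappa_{l-1},\kappa_l)$ maximizes the change on $\Omega_l$. The maximum of \eqref{objective} is attained at an integer point, and only finitely many integer points can compete because the multipliers are positive. Hence $(\kappa_{l-1},\kappa_l)$ remains a maximizer for small $\epsilon>0$. This contradicts the minimality of $\sum_l\mu_l$ and proves \eqref{free}.

\emph{Step 4: conclusion.} Apply \eqref{free} at $(a,n_m-j)$, and apply \eqref{chain} to $\n^-$ and $\n^+$. This gives
\begin{align*}
v_{n_m}(a,j)&\leq C_m+\mu_{m-1}a-\mu_m(n_m-j),\\
\Phi(k;\n^-;a)&\leq\mu_0k-\mu_{m-1}a+\textstyle\sum_{l<m}C_l,\\
\Phi(n_m-j;\n^+;c)&\leq\mu_m(n_m-j)-\mu_Lc+\textstyle\sum_{l>m}C_l.
\end{align*}
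The last two inequalities also hold for empty $\n^\pm$, since a nonzero term has $a\leq k$ and $c\leq n_m-j$. Adding the three and using \eqref{dual} proves \eqref{noloss}.
\end{IEEEproof}

Let $\Gamma=(1-\theta)^{-2}=(d+1)^2$ in general, and $\Gamma=(1-\theta)^{-1}=d+1$ if $t=0$. The sum of $\theta^a$ over the pairs $(a,j)$ with $\omega_n(a,j)>0$ is at most $\Gamma$. Lemmas \ref{split} and \ref{select} now give, by induction on $L$,
\[
Z(k;\n;c)\leq\Gamma^L\exp\Phi(k;\n;c).
\]
Finally, $\exp\Phi(n_0;\n;0)\leq\theta^{-dL}T(t,u)\leq3^LT(t,u)$, because $a_l\leq d$ in \eqref{index}. Both upper bounds follow.

\section{Proof of the Lower Bounds in Theorems \ref{general} and \ref{monotone}}\label{D}
As in \cite{MPCB,STR}, regions are multiplied by zigzag functions. Here the zigzags are added to the identity, and the weights cancel the identity in selected directions.

We first reduce the problem to linear algebra. All norms are maximum norms, and $\R^I$ denotes the space of vectors supported on $I$. Given weights, consider the linear system
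\begin{align}\label{linear}
\xi^1=W^1x,\qquad\xi^{l+1}=W^{l+1}(\xi^l+\gamma^l)\quad(l<L).
\end{align}
Let $I^\circ\subseteq I$ be sets of hidden neurons. The pair $(I,I^\circ)$ is \emph{$\epsilon$-steerable} if there is a linear map $w\mapsto(x,\gamma)$ on $\R^I$ such that
\[
\gamma\in\R^I,\qquad\xi_I=w,\qquad\|\gamma_{I^\circ}\|\leq\epsilon\|w\|.
\]

\begin{lemma}\label{realize}
Let $\mathcal I$ be a family of pairs, and suppose that for every $\epsilon>0$ some weights make all of them $\epsilon$-steerable. For $t,u\geq0$, put $K=\sum_{\mathcal I}t^{|I\setminus I^\circ|}u^{|I^\circ|}$. Then $\M(t+2,u+5)\geq K$. If $I^\circ=I$ for all pairs, then $\M(0,u+3)\geq K$.
\end{lemma}
\begin{IEEEproof}
A \emph{zigzag with $q$ crossings} is a continuous PWL function with $q+3$ breakpoints that vanishes outside the interval they span and alternates in sign at the $q+1$ inner ones. Its crossings are its $q$ sign changes, which lie in distinct pieces.

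Let $g_1$ be a zigzag on $[0,1]$ with $u$ crossings and slopes in $(-1,1)$. Let $g_2$ be a zigzag on $[2,3]$ whose number of crossings is the odd member of $\{t,t+1\}$, and which increases on its first and last pieces in $[2,3]$. Put $g=g_1+\Lambda g_2$ with $\Lambda>0$, and $\sigma(z)=z+g(z)$. Only the inner breakpoints of $g_2$ can reverse the direction, so $\sigma$ has type $(t+2,u+5)$. If always $I^\circ=I$, omit $g_2$ to obtain type $(0,u+3)$.

A \emph{labelled pair} is a member of $\mathcal I$ together with a crossing $\zeta_i$ for every $i\in I$. It is a crossing of $g_1$ if $i\in I^\circ$, and one of the first $t$ crossings of $g_2$ otherwise. There are $K$ labelled pairs. Choose $\delta\in(0,1)$ smaller than the distance from any crossing to any breakpoint. Let $N=\sum_{l=1}^Ln_l$ and $Q=3NK+3$. Choose $\epsilon$ small, then the weights, and then $\Lambda$ large, so that for all labelled pairs
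\[
\left|\frac{\gamma_i(w)}{g'(\zeta_i)}\right|\leq\frac{\delta}{2Q}\,\|w\|\qquad(i\in I).
\]

Take $\beta$ uniformly at random in $[0,Q]^N$, with one entry per hidden neuron. For a labelled pair, the equations
\[
w_i=\zeta_i-\beta_i+\gamma_i(w)/g'(\zeta_i)\qquad(i\in I)
\]
have a unique solution by contraction, and $\|w\|\leq2Q$. For $i\in I$, the number $\xi_i+\beta_i$ is then within $\delta$ of $\zeta_i$, and $g(\xi_i+\beta_i)=\gamma_i$.

The vector $\xi$ depends only on $\beta_I$. For $i\notin I$, the event $\xi_i+\beta_i\in[0,3]$ therefore has probability at most $3/Q$. Since $3NK<Q$, some $\beta$ avoids these events for all labelled pairs and all $i\notin I$. For this $\beta$ we have $g(\xi_i+\beta_i)=0=\gamma_i$ whenever $i\notin I$.

Set $b^1=\beta^1$ and $b^{l+1}=\beta^{l+1}-W^{l+1}\beta^l$. By \eqref{linear} and induction on $l$, the input $x$ of a labelled pair produces $z^l=\xi^l+\beta^l$. It lies in a cell whose pattern determines the labelled pair. There are thus at least $K$ nonempty cells, and Lemma \ref{cells} applies.
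\end{IEEEproof}

In $\R^q$, let $f_i=(1^{i-1},\ldots,q^{i-1})$ and $V_i=\operatorname{span}\{f_1,\ldots,f_i\}$, with $V_0=0$. By polynomial interpolation, the projection of $V_i$ onto any $i$ coordinates is bijective. Consequently,
\begin{align}\label{vander}
\dim(V_i+\R^I)=\min\{q,\ i+|I|\}.
\end{align}

\begin{IEEEproof}[Proof of the lower bounds]
Fix $(a_l,j_l)$ attaining $T(t,u)$, and put
\[
\kappa_l=\max\{0,a_{l+1},\ldots,a_L\},\qquad r_l=\max\{0,\ a_l+\kappa_l-n_l\}.
\]
By \eqref{index}, $\kappa_0\leq d$, $\kappa_{l-1}\leq n_l$ and $r_l\leq a_l-j_l$. Let $\mathcal I$ consist of the pairs with the following properties in each layer $l$. The set $I_l$ has $a_l$ neurons and contains the first $r_l$ neurons. The set $I_l^\circ$ has $j_l$ neurons and avoids the first $r_l$ neurons.

Write $\R^{n_l}=\R^{r_l}\oplus\R^{n_l-r_l}$, and take the spaces $V_i$ in the second summand. Let $X_l=\R^{r_l}\oplus V_{\kappa_{l-1}-r_l}$, which has dimension $\kappa_{l-1}$, and let $X_{L+1}=0$. By \eqref{vander},
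\[
\dim(X_l+\R^{I_l})=\min\{n_l,\ \kappa_{l-1}+a_l-r_l\}\geq\kappa_l+(a_l-r_l).
\]
All these spaces contain $V_{a_l-r_l}$. A generic linear map $B_l:\R^{n_l}\to X_{l+1}$ vanishing on $V_{a_l-r_l}$ therefore maps each of them onto $X_{l+1}$. Take $W^1$ with image $X_1$, and $W^{l+1}=\tau B_l$ for $l<L$.

Given $w$, start from $\xi^{L+1}=0$ and work backwards. Using a fixed right inverse, choose $\xi^l\in X_l$ and $\gamma^l\in\R^{I_l}$ of norm $O(\|\xi^{l+1}\|/\tau)$ with $\tau B_l(\xi^l+\gamma^l)=\xi^{l+1}$. Now add a vector of $V_{a_l-r_l}$ to $\xi^l$, and transfer a vector of $\R^{r_l}$ from $\gamma^l$ to $\xi^l$, so that $\xi^l$ agrees with $w$ on $I_l$. These corrections change neither $B_l(\xi^l+\gamma^l)$ nor the entries of $\gamma^l$ on $I_l^\circ$. We obtain $\|\xi^l\|=O(\|w\|)$ and $\|\gamma_{I^\circ}\|=O(\|w\|/\tau)$ as $\tau\to\infty$. Hence Lemma \ref{realize} applies.

Layer $l$ contributes to $K$ the factor
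\[
\binom{n_l-r_l}{a_l-r_l}\binom{a_l-r_l}{j_l}t^{a_l-j_l}u^{j_l}
=\omega_{n_l}(a_l,j_l)\binom{a_l-j_l}{r_l}\Big/\binom{n_l}{r_l}.
\]
If $r_l=0$, this equals $\omega_{n_l}(a_l,j_l)$. Otherwise $n_l<2d$, so $\binom{n_l}{r_l}\leq4^d$. Thus $\M(t+2,u+5)\geq4^{-dL}T(t,u)$, which is \eqref{lower}. If $t=0$, then $a_l=j_l$, $r_l=0$ and $I^\circ=I$, so $\M(0,u+3)\geq T(0,u)$.
\end{IEEEproof}

\section{Proof of Theorem \ref{equal}}\label{E}
\begin{IEEEproof}
\emph{Upper bound.} Let $S_L(k)$ denote $S(p)$ for $L$ layers and $k$ inputs, with $S_0=1$. Separating the index $j_1$ gives
\begin{align}\label{Srec}
S_L(k)=\sum_{j=0}^k\binom njp^j\,S_{L-1}(\min\{k,n-j\})\qquad(k\leq n).
\end{align}
We prove $Z(k;\n;c)\leq S_L(\min\{k,n-c\})$ for $c\leq n$ by induction on $L$. The case $L=0$ is clear. Since $t=0$, only $a=j$ occurs in \eqref{recursion}.

If $k\leq n-c$, take $m=L$. Nonzero terms have $j\leq k$, and $Z(k;\n^-;j)\leq S_{L-1}(\min\{k,n-j\})$. By \eqref{Srec}, the sum is at most $S_L(k)$.

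If $k>n-c$, take $m=1$. Nonzero terms have $j\leq n-c$, and $Z(n-j;\n^+;c)\leq S_{L-1}(\min\{n-j,n-c\})$. The sum is at most $S_L(n-c)$.

Taking $k=n_0$ and $c=0$ gives $\M(0,p)\leq S(p)$.

\emph{Lower bound: the weights.} By Lemma \ref{realize}, it suffices to make $(I,I)$ $\epsilon$-steerable simultaneously for all $I$ whose layer sizes $j_l=|I_l|$ form a member of $J$.

Write $\eta[i]$ for the coordinates of $\eta\in\R^n$ in the basis $f_1,\ldots,f_n$. Put $h=\lfloor n/2\rfloor$ and $i'=n+1-i$. Take $W^1$ with image $V_d$, and $W^2=\cdots=W^L=W$, where
\[
(W\eta)[i]=\tau_i^2\eta[i']+\tau_i\eta[i],\qquad(W\eta)[i']=\tau_i^{-2}\eta[i]\qquad(i\leq h).
\]
For odd $n$, the middle coordinate is left unchanged. Each block of $W$ is invertible. We require $\tau_h\geq1$ and $\tau_i\geq\tau_{i+1}^3$.

Fix $I$, let $j_m$ be its largest layer size, and put $r=\min\{j_m,n-j_m\}$. Then $j_l\leq r$ for all $l\neq m$. We show that $(I,I)$ is $\epsilon$-steerable once $\tau_r$ exceeds a bound depending only on $\epsilon$, $I$ and $\tau_{r+1},\ldots,\tau_h$, and that no condition is needed if $r=0$. Choosing $\tau_h,\ldots,\tau_1$ in this order then handles all $I$ together.

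\emph{Lower bound: a square system.} Let $q_l=\min\{j_l,r\}$, and choose $I_l'\subseteq I_l$ of size $q_l$. The unknowns are $\xi^l[i]$ for $i\leq n-r$, and vectors $\hat\gamma^l\in\R^{I_l'}$. Define
\[
\gamma^l=\tau_{q_l}^{-1/2}\hat\gamma^l,\qquad\eta^l=\xi^l+\gamma^l,\qquad\xi^l[i']=\tau_i^{-2}\eta^{l-1}[i]\quad(i\leq r),
\]
with $\gamma^l=0$ if $q_l=0$, and $\eta^0=\xi^{L+1}=0$. Call the indices $r<i\leq n-r$ \emph{central}. Impose the following equations:
\begin{itemize}
\item[(a)] $\xi^l$ agrees with $w$ on $I_l$, for every $l$;
\item[(b)] $\xi^{l+1}[i]=(W\eta^l)[i]$ for central $i$ and $l<L$, and also $\xi^1[i]=0$ for central $i$ if $j_m=r$;
\item[(c)] $\xi^{l+1}[i]=(W\eta^l)[i]$ for $i\leq r$ and $l\leq L$.
\end{itemize}
There are $L(n-r)+\sum_lq_l$ unknowns and equally many equations, because $j_m-q_m=n-2r$ when $j_m>r$. Every solution has $\xi^1\in V_{j_m}\subseteq V_d$ and satisfies \eqref{linear} for a suitable $x$.

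The equations (c) can be rewritten as
\begin{align*}
\hat\gamma^l[i']&=\tau_{q_l}^{1/2}\left(\tau_i^{-2}\xi^{l+1}[i]-\tau_i^{-2}\eta^{l-1}[i]-\tau_i^{-1}\eta^l[i]\right)&&(i\leq q_l),\\
\xi^l[i]&=\tau_i^{-1}\left(\xi^{l+1}[i]-\eta^{l-1}[i]\right)-\gamma^l[i]-\tau_i\gamma^l[i']&&(q_l<i\leq r).
\end{align*}
In terms of the unknowns, all coefficients on the right are $O(\tau_r^{-1/2})$. This uses $\tau_i\geq\tau_{q_l}\geq\tau_r$ in the first line, and $\tau_{q_l}\geq\tau_i^3$ in the second line when $q_l>0$.

\emph{Lower bound: the limit.} Let $\tau_r\to\infty$ with $\tau_{r+1},\ldots,\tau_h$ fixed. The coefficient matrix converges, uniformly over the admissible $\tau_1,\ldots,\tau_{r-1}$. In the limit system, $\xi^l\in V_{n-r}$ and $\eta^l=\xi^l$, and the right-hand sides above vanish. If $r=0$, the system already equals its limit and $\gamma=0$.

We check that the limit system has only the zero solution when $w=0$. The first line gives $\hat\gamma^l\in V_{n-q_l}\cap\R^{I_l'}$, which is zero by \eqref{vander}. If $j_m>r$, then $\xi^m\in V_{j_m}$ has $j_m$ zero entries, so $\xi^m=0$. If $j_m=r$, the central coordinates of $\xi^1$ vanish. In either case, (b) and the invertibility of the blocks of $W$ show that the central coordinates vanish in every layer. The second line now gives $\xi^l\in V_{q_l}$, and (a) forces $\xi^l=0$.

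For large $\tau_r$, the system is therefore invertible with a bounded inverse. Its solution is linear in $w$ and satisfies $\|\gamma\|=O(\tau_r^{-1/2}\|w\|)$, as required.
\end{IEEEproof}

\end{document}
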